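\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\inner[1]{\langle#1\rangle}

\title{A Short Proof of the Regret Bounds for Robust Bayesian Satisficing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust satisficing seeks an action whose expected reward drops below a target as slowly as possible when the context distribution shifts. Saday, Y{\i}ld{\i}r{\i}m and Tekin proved that their algorithm RoBOS has robust satisficing regret $\tilde O(\gamma_T\sqrt T)$ under any shift. Their proof imports a confidence theorem, a concentration inequality for conditional means, and the elliptical potential lemma. We give a short proof from the definitions. The last two results are replaced by a one-line calculation: the reciprocal of the kernel determinant contracts in expectation, at a rate set by the confidence width that bounds the regret. The confidence intervals come from a Schur complement and a Gaussian density. The algorithm and hypotheses are unchanged, and the bound improves by a factor of at least $\sqrt2$. The lenient regret bound follows deterministically.
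\end{abstract}

\section{Introduction}

\emph{Bayesian optimization} (BO) chooses where to evaluate an unknown function with the help of a Gaussian process (GP) model \cite{srinivas}. In many problems the reward also depends on a random context, whose law may differ from the reference law given to the learner. \emph{Distributionally robust} BO \cite{drbo} guards against all laws in a prescribed ball. \emph{Robust satisficing} \cite{long} prescribes a target reward instead, and minimizes the shortfall per unit of distribution shift. Saday, Y{\i}ld{\i}r{\i}m and Tekin \cite{saday} brought this objective to BO with the algorithm RoBOS. Their main result \cite[Theorem~3]{saday} is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
R^{rs}_T\le 4\beta_T\sqrt{T\bigl(2\gamma_T+2\log(12/\delta)\bigr)},
\end{equation}
where $R^{rs}_T$ is the robust satisficing regret, $\beta_T$ is the confidence radius and $\gamma_T$ is the maximum information gain.

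The obstacle is that regret is averaged over contexts, whereas the learner gains information only at the context that occurs. Following \cite{drbo}, the proof in \cite{saday} handles this in two stages. First, it compares the sum of expected posterior variances with the sum of observed ones. This uses \cite[Lemma~3]{ids}, which is itself derived from an anytime martingale inequality and a variance bound. Second, it compares the observed sum with a log-determinant by the elliptical potential lemma. A related analysis of context distributions \cite{context} uses the Azuma--Hoeffding inequality for the first stage and retains the second. Later work on adversarial robust satisficing \cite{adversarial} has no random contexts, so it does not face this obstacle.

We work with the determinant $D_t$ of the regularized kernel matrix and never form the observed sum. An observation with posterior variance $v\in[0,1]$ multiplies $D_t$ by $1+v$, so
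\[
\frac{D_t}{D_{t+1}}=\frac1{1+v}\le 1-\frac v2 .
\]
The right side is linear in $v$ and can be averaged over the context directly. Thus a large expected variance drives $1/D_t$ down, while $1/D_{T+1}$ can never be smaller than $e^{-2\gamma_T}$. The resulting supermartingale is the usual one behind multiplicative Chernoff bounds, applied to $\log(1+v)$. The device is elementary and may be folklore, but we do not know of an earlier use of it for this problem.

The remaining ideas are known, and we prove what we need of them. The error bound in Lemma~\ref{lem:gram} is the Golomb--Weinberger bound \cite{golomb} with the noise treated as extra coordinates; see also \cite{srinivas,lahr}. The noise is controlled by the method of mixtures \cite{pena,abbasi}, in the likelihood-ratio form used in \cite{neiswanger,flynn}. Together these two steps recover a confidence bound of Flynn and Reeb \cite{flynn}. Lemma~\ref{lem:optimism} is the optimism argument of \cite{saday}, expressed through the monotonicity of fragility \cite{long}.

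\textbf{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:original}, with smaller constants, by stopping one nonnegative supermartingale. No result on bandits or kernel regression is assumed. Table~\ref{tbl:comparison} compares the ingredients.
\item We deduce the lenient regret bound \cite[Theorem~4]{saday} from an inequality that holds for every algorithm, so a second analysis of RoBOS is unnecessary.
\end{itemize}

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs. Everything in the last column is proved here.}\label{tbl:comparison}
\smallskip
\small
\begin{tabular}{l|l|l}
\toprule
Step & Proof in \cite{saday} & This paper\\
\midrule
Confidence intervals & Cited from \cite{chowdhury,fiedler} & Equations \eqref{eq:schur} and \eqref{eq:mixture}\\
Sum of expected widths & Concentration \cite{ids}, then elliptical potential & Inequality \eqref{eq:contract}\\
Lenient regret & Second optimism argument & Inequality \eqref{eq:kappa}\\
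\bottomrule
\end{tabular}
\end{table}

\textbf{Organization.} Section~\ref{sec:problem} sets up the model and Section~\ref{sec:algorithm} recalls RoBOS. Section~\ref{sec:analysis} presents the regret bounds, and Section~\ref{sec:conclusion} discusses their scope. Appendix~\ref{app:proofs} gives the complete proof of the main theorem.

\section{Problem definition}\label{sec:problem}

We use the model of \cite{saday}. The action set $\mathcal X$ and context set $\mathcal C$ are finite, and $f$ is an unknown real function on $\mathcal Z:=\mathcal X\times\mathcal C$. Write $f_x:=f(x,\cdot)\in\mathbb R^{\mathcal C}$, and let $\mathcal P_0\subset\mathbb R^{\mathcal C}$ be the probability simplex. In round $t$ the learner receives a reference distribution $w_t\in\mathcal P_0$ and picks $x_t$. It then sees a context $c_t$, drawn from an unknown $w_t^*\in\mathcal P_0$, and a reward $y_t=f(z_t)+\eta_t$, where $z_t:=(x_t,c_t)$. Formally, with $\F_t$ generated by $(x_s,c_s,y_s)_{s<t}$ and $x_t$,
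\begin{equation}\label{eq:model}
\mathbb P(c_t=c\mid\F_t)=w_t^*(c),\qquad
\E[e^{a\eta_t}\mid\F_t,c_t]\le e^{a^2\sigma^2/2}\quad\text{for all }a\in\mathbb R .
\end{equation}
Let $M$ be the matrix of a kernel $k_{\mathcal C}$ on $\mathcal C$, and let $\norm v_M:=\sqrt{v^\T Mv}$. The shift in round $t$ is the maximum mean discrepancy $\epsilon_t:=\norm{w_t^*-w_t}_M$.

\textbf{Optimization objective.} Fix a threshold $\tau$. For $u\in\mathbb R^{\mathcal C}$ and $a\in\mathbb R$, call $u$ \emph{$a$-feasible} in round $t$ if
\begin{equation}\label{eq:feasible}
\inner{w,u}\ge\tau-a\norm{w-w_t}_M\qquad\text{for all }w\in\mathcal P_0 .
\end{equation}
This property is preserved by increasing $a$ or any coordinate of $u$, and by taking limits in $a$. The optimal \emph{fragility} $\kappa_{\tau,t}$ is the least $a\ge0$ for which some $f_x$ is $a$-feasible, or $+\infty$ if there is none.

\textbf{Regret measures.} Put $r_t:=(\tau-\kappa_{\tau,t}\epsilon_t-\inner{w_t^*,f_{x_t}})^+$. The \emph{robust satisficing regret} and the \emph{lenient regret} are
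\[
R_T^{rs}:=\sum_{t=1}^T r_t,\qquad
R_T^{l}:=\sum_{t=1}^T\bigl(\tau-\inner{w_t^*,f_{x_t}}\bigr)^+ .
\]

\textbf{Regularity assumptions.} The kernel $k((x,c),(x',c'))=k_{\mathcal X}(x,x')k_{\mathcal C}(c,c')$ satisfies $k(z,z)\le1$. Its reproducing kernel Hilbert space $\mathcal H$ contains $f$, and $\norm f_{\mathcal H}\le B$.

\textbf{GP surrogate and confidence intervals.} As in \cite{saday}, the regularization parameter is $1$. In round $t$, let $\bs y$, $\bs\eta$ and $\bs k(z)$ be the column vectors with entries $y_s$, $\eta_s$ and $k(z_s,z)$ for $s<t$. Define
\begin{align*}
G_t&:=I+[k(z_i,z_j)]_{i,j<t}, & \mu_t(z)&:=\bs k(z)^\T G_t^{-1}\bs y,\\
D_t&:=\det G_t, & \sigma_t^2(z)&:=k(z,z)-\bs k(z)^\T G_t^{-1}\bs k(z)\le1 .
\end{align*}
Empty sums are $0$ and $D_1=1$. The block determinant formula gives
\begin{equation}\label{eq:det}
D_{t+1}=D_t\bigl(1+\sigma_t^2(z_t)\bigr).
\end{equation}
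The maximum information gain $\gamma_T$ is the largest value of $\frac12\log D_{T+1}$ over $z_1,\dots,z_T\in\mathcal Z$.\footnote{Points may repeat. This convention is also needed in \cite{saday}, which uses $\log D_{T+1}\le2\gamma_T$.}

The estimation error at every point is controlled by a single number,
\[
q_t:=\norm{\bs\eta}^2-\bs y^\T G_t^{-1}\bs y .
\]

\begin{lem}\label{lem:gram}
For any data, any $t\ge1$ and any $z\in\mathcal Z$, we have $(f(z)-\mu_t(z))^2\le(B^2+q_t)\,\sigma_t^2(z)$.
\end{lem}

\section{The RoBOS algorithm}\label{sec:algorithm}

Run with confidence parameter $\delta/2$, RoBOS uses the radius and upper confidence vectors
\begin{equation}\label{eq:beta}
\beta_t:=B+\sigma\sqrt{\log D_t+2\log(2/\delta)},\qquad
\ucb_x^t:=\mu_t(x,\cdot)+\beta_t\sigma_t(x,\cdot).
\end{equation}
By \eqref{eq:det}, $\beta_t$ is nondecreasing. The algorithm plays any action $x_t$ that minimizes the \emph{estimated fragility}
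\[
\hat\kappa_{\tau,t}(x):=\inf\{a\in\mathbb R:\ \ucb_x^t\text{ is $a$-feasible in round }t\}.
\]
Solving \eqref{eq:feasible} for $a$ recovers the formula in \cite{saday}: the value is $+\infty$ if $\inner{w_t,\ucb_x^t}<\tau$, and otherwise it is the supremum of $(\tau-\inner{w,\ucb_x^t})/\norm{w-w_t}_M$ over $w\ne w_t$. The definition by an infimum also covers singular $M$.

The regret of one round is governed by the \emph{mean width}
\[
m_t:=\inner{w_t^*,\sigma_t(x_t,\cdot)}=\E[\sigma_t(z_t)\mid\F_t].
\]

\begin{lem}\label{lem:optimism}
If $\kappa_{\tau,t}<\infty$ and $|f-\mu_t|\le\beta_t\sigma_t$ on $\mathcal Z$, then $r_t\le2\beta_tm_t$.
\end{lem}

\section{Regret analysis}\label{sec:analysis}

As in \cite{saday}, the threshold must be attainable under the reference distribution.

\begin{assumption}\label{ass:tau}
For each $t\le T$ there is an action $\hat x_t$ with $\inner{w_t,f_{\hat x_t}}\ge\tau$.
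\end{assumption}

Let $B'\ge0$ be the least constant such that $|\inner{v,f_x}|\le B'\norm v_M$ for all $x$ and $v$. For invertible $M$ this is the constant $\max_x\norm{f_x}_{M^{-1}}$ of \cite{saday}. It is always finite, because the reproducing property gives
\[
|\inner{v,f_x}|=\Bigl|\Bigl\langle f,\sum_c v(c)\,k((x,c),\cdot)\Bigr\rangle_{\mathcal H}\Bigr|\le B\sqrt{k_{\mathcal X}(x,x)}\,\norm v_M .
\]
Under Assumption~\ref{ass:tau}, taking $v=w-w_t$ shows that $f_{\hat x_t}$ is $B'$-feasible. Hence
\begin{equation}\label{eq:kappa}
\kappa_{\tau,t}\le B'<\infty\qquad(t\le T).
\end{equation}

\begin{thm}\label{thm:rs}
Let $\delta\in(0,1)$, suppose that Assumption~\ref{ass:tau} holds, and run RoBOS with the radius \eqref{eq:beta}. With probability at least $1-\delta$,
\[
R_T^{rs}\le2\beta_T\sqrt{2T\log(2D_{T+1}/\delta)}
\le4\beta_T\sqrt{T\bigl(\gamma_T+\tfrac12\log(2/\delta)\bigr)} .
\]
In particular, \eqref{eq:original} holds.
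\end{thm}

\noindent\textit{Proof sketch.} Consider\footnote{If $\sigma=0$, set $L_t:=1$. The noise then vanishes almost surely, so $q_t\le0=(\beta_t-B)^2$. This is the only conclusion for which $L_t$ is used.}
\begin{equation}\label{eq:processes}
L_t:=\frac{\exp\bigl(q_t/(2\sigma^2)\bigr)}{\sqrt{D_t}},\qquad
N_t:=\frac{\exp\bigl(\frac12\sum_{s<t}m_s^2\bigr)}{D_t}.
\end{equation}
The first is an average of likelihood ratios. The second is $1/D_t$ compensated for its contraction. Their sum is a nonnegative supermartingale starting at $2$, so with probability at least $1-\delta$ it never reaches $2/\delta$. Taking logarithms of $L_t$ gives the confidence intervals, through Lemma~\ref{lem:gram}. Taking logarithms of $N_{T+1}$ bounds $\sum_t m_t^2$, and hence the regret, through Lemma~\ref{lem:optimism}. The details are in Appendix~\ref{app:proofs}.

\medskip
The lenient regret needs no further probabilistic argument.

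\begin{thm}\label{thm:lenient}
Under Assumption~\ref{ass:tau}, every sequence of actions satisfies $R_T^l\le R_T^{rs}+B'\sum_{t\le T}\epsilon_t$. Consequently, on the event of Theorem~\ref{thm:rs}, RoBOS satisfies
\[
R_T^l\le4\beta_T\sqrt{T\bigl(\gamma_T+\tfrac12\log(2/\delta)\bigr)}+B'\sum_{t=1}^T\epsilon_t .
\]
\end{thm}

\begin{proof}
By the definition of $r_t$, we have $(\tau-\inner{w_t^*,f_{x_t}})^+\le r_t+\kappa_{\tau,t}\epsilon_t$. Apply \eqref{eq:kappa} and sum over $t$.
\end{proof}

\section{Conclusion, limitations, and future research}\label{sec:conclusion}

Both regret theorems of \cite{saday} hold on one event, that $L_t+N_t$ stays below $2/\delta$. This event does not depend on the horizon, and \eqref{eq:model} allows the true distribution to depend on the past and on the current action.

Our improvement concerns the proof and its constants. The order $\tilde O(\gamma_T\sqrt T)$ is unchanged, and we have kept the finite action and context sets of the original model. The contraction of $1/D_t$ does not use the rule that selects $x_t$, so it may also shorten the analysis of other BO algorithms with random contexts or randomized actions.

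\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gram}}

In $\mathcal H\oplus\mathbb R^{t-1}$, take the vectors $(k(z_s,\cdot),e_s)$ for $s<t$, followed by $(k(z,\cdot),0)$ and $(f,\bs\eta)$. Here $e_s$ is the $s$th standard basis vector. Their Gram matrix, and the Schur complement of $G_t$ in it, are
\begin{equation}\label{eq:schur}
\begin{pmatrix}
G_t&\bs k(z)&\bs y\\
\bs k(z)^\T&k(z,z)&f(z)\\
\bs y^\T&f(z)&\norm f_{\mathcal H}^2+\norm{\bs\eta}^2
\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}
\sigma_t^2(z)&f(z)-\mu_t(z)\\
f(z)-\mu_t(z)&\norm f_{\mathcal H}^2+q_t
\end{pmatrix}.
\end{equation}
The first is positive semidefinite, hence so is the second. Its determinant is therefore nonnegative, and $\norm f_{\mathcal H}\le B$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:optimism}}

Choose $x$ such that $f_x$ is $\kappa_{\tau,t}$-feasible. Since $\ucb_x^t\ge f_x$, so is $\ucb_x^t$. Thus $\hat\kappa_{\tau,t}(x_t)\le\hat\kappa_{\tau,t}(x)\le\kappa_{\tau,t}$, which means that $\ucb^t_{x_t}$ is $\kappa_{\tau,t}$-feasible. Taking $w=w_t^*$ in \eqref{eq:feasible} and using $\mu_t\le f+\beta_t\sigma_t$ gives
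\[
\tau-\kappa_{\tau,t}\epsilon_t\le\inner{w_t^*,\ucb_{x_t}^t}\le\inner{w_t^*,f_{x_t}}+2\beta_tm_t .
\]
As $2\beta_tm_t\ge0$, the claim follows. \qed

\subsection{The supermartingale}

\begin{lem}\label{lem:super}
The processes $L_t$ and $N_t$ in \eqref{eq:processes} are nonnegative $(\F_t)$-supermartingales with $L_1=N_1=1$.
\end{lem}

\begin{proof}
Both are nonnegative and adapted, and both start at $1$.

\emph{The process $N_t$.} For $v\in[0,1]$ we have $(1+v)(1-v/2)\ge1$. By \eqref{eq:det} and Jensen's inequality,
\begin{equation}\label{eq:contract}
\E\Bigl[\frac{D_t}{D_{t+1}}\Bigm|\F_t\Bigr]\le1-\tfrac12\E[\sigma_t^2(z_t)\mid\F_t]\le1-\tfrac12m_t^2\le e^{-m_t^2/2}.
\end{equation}
Multiplying by the $\F_t$-measurable quantity $N_te^{m_t^2/2}$ gives $\E[N_{t+1}\mid\F_t]\le N_t$.

\emph{The process $L_t$.} We may assume $\sigma>0$. Let $\E_g$ denote integration over an auxiliary centered Gaussian vector $g\in\mathbb R^{\mathcal Z}$ with covariance $\sigma^2k$. For fixed points $z_s$, adding an independent $\mathcal N(0,\sigma^2I)$ vector to $(g(z_s))_{s<t}$ produces the law $\mathcal N(0,\sigma^2G_t)$. In terms of densities,
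\[
\E_g\exp\Bigl(-\frac1{2\sigma^2}\sum_{s<t}(y_s-g(z_s))^2\Bigr)
=\frac1{\sqrt{D_t}}\exp\Bigl(-\frac{\bs y^\T G_t^{-1}\bs y}{2\sigma^2}\Bigr).
\]
This identity holds for all points $z_s$ and all vectors $\bs y$, so it holds for the adaptively collected data. Put $h:=g-f$, so that $y_s-g(z_s)=\eta_s-h(z_s)$, and multiply by $\exp(\norm{\bs\eta}^2/(2\sigma^2))$:
\begin{equation}\label{eq:mixture}
L_t=\E_g\prod_{s<t}\exp\Bigl(\frac{h(z_s)\eta_s}{\sigma^2}-\frac{h(z_s)^2}{2\sigma^2}\Bigr).
\end{equation}
For fixed $g$, the $s$th factor has conditional mean at most $1$ given $\F_s$ and $c_s$, by \eqref{eq:model} with $a=h(z_s)/\sigma^2$. The product is therefore a supermartingale, and by Tonelli's theorem so is its average $L_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rs}}

We begin with Ville's stopping argument. Let $\nu$ be the first $t$ with $L_t+N_t\ge2/\delta$. By Lemma~\ref{lem:super} and optional stopping,
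\[
(2/\delta)\,\mathbb P(\nu\le n)\le\E[L_{\nu\wedge n}+N_{\nu\wedge n}]\le2\qquad\text{for every }n .
\]
Hence $\nu=\infty$ with probability at least $1-\delta$. On this event $L_t$ and $N_t$ are below $2/\delta$ for all $t$, and taking logarithms gives
\[
q_t\le\sigma^2\bigl(\log D_t+2\log(2/\delta)\bigr)=(\beta_t-B)^2,
\qquad
\sum_{t=1}^Tm_t^2\le2\log(2D_{T+1}/\delta).
\]
The first inequality implies $B^2+q_t\le\beta_t^2$, so $|f-\mu_t|\le\beta_t\sigma_t$ by Lemma~\ref{lem:gram}. In view of \eqref{eq:kappa}, Lemma~\ref{lem:optimism} applies in every round $t\le T$. By Cauchy--Schwarz and the second inequality,
\[
R_T^{rs}\le2\beta_T\sum_{t=1}^Tm_t\le2\beta_T\sqrt{2T\log(2D_{T+1}/\delta)} .
\]
Substituting $\log D_{T+1}\le2\gamma_T$ completes the proof. \qed

\end{document}
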